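# Antithetic adaptive multiple-try Metropolis can converge arbitrarily slowly

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive multiple-try Metropolis algorithm of Fontaine and Bédard draws $K$ correlated Gaussian candidates and tunes their covariances separately. We determine how far its ergodicity on compact spaces can be made quantitative for extremely antithetic candidates, weights proportional to the target, and densities bounded away from zero and infinity. With adaptation steps $\gamma_n=n^{-\kappa}$, $0<\kappa\le1$, and a density with $L^1$ modulus of continuity $\omega$, the bias is $O(\omega(\gamma_n))$. This worst-case order is attained for every $K\ge2$, every target acceptance rate and every concave modulus rougher than Lipschitz. The examples are one-dimensional and use robust adaptive Metropolis updates, with variances truncated to a compact interval whose upper end is active. In particular, convergence can be arbitrarily slow on a continuous density, although all transitions share a Doeblin condition and the adapted parameter converges. For $s$-Hölder densities on an interval and adaptation converging to a constant, the central limit theorem holds if $\kappa s>1/2$ and can fail if $\kappa s<1/2$. Any non-degenerate correlation gives a bias $O(\gamma_n)$ without smoothness.

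*Keywords:* adaptive MCMC, antithetic candidates, central limit theorem, lower bound, rough density.

*MSC 2020 subject classifications:* Primary 60J22; secondary 65C40, 60F05.

## 1. Introduction

A Markov chain Monte Carlo (MCMC) sampler estimates an expectation $\pi(f)$ by an average

$$
\hat f_N=\frac1N\sum_{n=0}^{N-1}f(X_n).
$$

Ergodicity says that the law of $X_n$ approaches the target. Reporting a standard error requires more, usually a central limit theorem (CLT) for $\sqrt N\{\hat f_N-\pi(f)\}$. A homogeneous chain satisfying a Doeblin condition has geometrically decreasing bias and a CLT for every bounded $f$. An adaptive sampler incurs a further error, because its transition keeps changing.

The multiple-try Metropolis (MTM) sampler of Liu, Liang and Wong (2000) selects its proposal among $K$ candidates. Craiu and Lemieux (2007) made these candidates *extremely antithetic* (EA), that is, as negatively correlated as possible. Fontaine and Bédard (2022) introduced the adaptive version, aMTM, in which each candidate has its own covariance and the selected one is updated. Their experiments place EA candidates and the robust adaptive Metropolis (RAM) update of Vihola (2012) among the best variants.

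Fontaine and Bédard prove ergodicity on compact state and parameter spaces through a Lipschitz condition on the transitions as functions of the covariances. This condition needs no smoothness of the target for independent candidates, and they warn that other variants may need stronger assumptions. Their Sections 4.2 and 4.3 suggest that the theory of single-candidate adaptive samplers, including the CLT, should carry over under similar conditions. We show that for EA candidates it does not, and we find the smoothness that is needed.

**Related work.** Under Lipschitz transitions, Andrieu and Moulines (2006) obtain a CLT, and Andrieu and Atchadé (2007) bound the bias in terms of the adaptation steps. Fort et al. (2014) and Laitinen and Vihola (2024) give CLTs under summability conditions on the changes of transition. These conditions are sufficient ones, and our upper bounds use the same methods.

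On the negative side, Roberts and Rosenthal (2007) and Chimisov, Łatuszyński and Roberts (2018) give counterexamples with adaptation rules built for the purpose. The lower bounds of Brown and Rosenthal (2024) hold for general adaptation, but come from the tails of the target. Vogrinc and Kendall (2021) use rough densities to show that optimal scaling theory for non-adaptive samplers needs smoothness. For MTM, Bédard, Douc and Moulines (2012) quantify the gain from EA candidates, while Pozza and Zanella (2024) and Caprio, Power and Wang (2025) bound the spectral gap of a fixed transition. We know of no earlier lower bound on the error caused by adapting an MTM sampler.

**Principal contributions.** We work with weights proportional to the target and densities bounded above and below on a compact set. Theorem 4.1 bounds the bias of the EA sampler by the $L^1$ modulus of continuity of the density at the current step size. The main results, Theorems 4.2 and 4.3, show that this order cannot be improved for the one-dimensional sampler with truncated RAM updates. It follows that continuity of the density guarantees no rate of convergence, and that the Hölder threshold for the CLT is $\kappa s=1/2$. In our examples the variances converge to their upper bound; we do not settle the case of an interior limit.

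**Paper organization.** Section 2 recalls the sampler, and Section 3 describes the targets used in the lower bounds. The results are in Section 4 and their limitations are discussed in Section 5. Appendix A contains the remaining proofs.

## 2. Background

### 2.1. Multiple-try Metropolis

Let $\mathcal X\subset\mathbb R^d$ be compact with positive Lebesgue measure, and let $m>0$. A *target* is a measurable function $\pi$ with $m\le\pi\le1$ on $\mathcal X$ and $\pi=0$ elsewhere. We write $\bar\pi$ for the normalized distribution and $\pi(f)=\int f\,d\bar\pi$.

Fix $K\ge2$ and $0<a<b$. The space $\Theta$ consists of the tuples $\theta=(\Sigma^{(1)},\dots,\Sigma^{(K)})$ of covariance matrices with eigenvalues in $[a,b]$. Let $S^{(j)}$ be the Cholesky factor of $\Sigma^{(j)}$. Let $u=(u_1,\dots,u_K)$ be centred Gaussian, with $\operatorname{Var}(u_j)=I_d$ and $\operatorname{Cov}(u_i,u_j)=\rho I_d$ for $i\ne j$. Independent candidates have $\rho=0$. EA candidates have $\rho=-1/(K-1)$, so that $\sum_j u_j=0$.

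One iteration from $x\in\mathcal X$ proceeds as follows.

1. Set $y_j=x+S^{(j)}u_j$ and $W=\sum_j\pi(y_j)$. Select $k$ with probability $\pi(y_k)/W$, or uniformly if $W=0$. Put $y=y_k$.
2. Draw $u^*$ from the law of $u$ conditioned to have $k$-th component $-u_k$. Set $x_j^*=y+S^{(j)}u_j^*$ and $W^*=\sum_j\pi(x_j^*)$.
3. Move to $y$ with probability $\alpha=\min\{1,W/W^*\}$.

The candidates $y_j$ and the shadow points $x_j^*$ are the *points* of the iteration. They include $x_k^*=x$, so $W^*\ge m$.

Let $\mathbb E_k$ denote expectation when the index $k$ is imposed instead of selected. Under $\mathbb E_k$,

$$
u_j=\rho u_k+v_j,\qquad u_j^*=-\rho u_k+v_j^*,\qquad j\ne k, \tag{2.1}
$$

where $u_k$, $v$ and $v^*$ are independent, and $v,v^*$ have the same centred Gaussian law. For EA candidates this law is non-degenerate on $\{\sum_{j\ne k}v_j=0\}$, which is $\{0\}$ when $K=2$. The transition is

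$$
P_\theta F(x)-F(x)=\sum_{k=1}^K\mathbb E_k\Big[\frac{\pi(y)}{W\vee W^*}\{F(y)-F(x)\}\Big]. \tag{2.2}
$$

By (2.1), the conditional mean of $1/(W\vee W^*)$ given $(x,y)$ is symmetric, so $P_\theta$ is $\bar\pi$-reversible. Since $\pi(y)/(W\vee W^*)\ge m/K$ for $y\in\mathcal X$, there is $\beta\in(0,1)$, independent of $\pi$, $\theta$ and $x$, such that

$$
P_\theta(x,\cdot)\ge\beta\bar\pi. \tag{2.3}
$$

Hence $G_\theta f=\sum_{j\ge0}\{P_\theta^jf-\pi(f)\}$ defines an operator that is uniformly bounded in both the supremum norm and $L^1(\bar\pi)$. It solves the Poisson equation $(I-P_\theta)G_\theta f=f-\pi(f)$.

### 2.2. Adaptive MCMC

Iteration $n$ produces $X_n$ from $X_{n-1}$ using $\theta_{n-1}$, and then chooses $\theta_n$. Let $\mathcal F_n$ be the history up to that point. Throughout, $\gamma_n=n^{-\kappa}$ with $0<\kappa\le1$, and for some constant $A$,

$$
\theta_n\in\Theta,\qquad\|\theta_n-\theta_{n-1}\|\le A\gamma_n. \tag{2.4}
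$$

In dimension one, the RAM update with target acceptance rate $\alpha_*\in(0,1)$, truncated to $[a,b]$, is

$$
\Sigma_n^{(k)}=a\vee\big[b\wedge\Sigma_{n-1}^{(k)}(1+\gamma_n\xi_n^{(k)})\big],
\qquad
\xi_n^{(k)}=\mathbf 1\{k_n=k\}(\alpha_n-\alpha_*). \tag{2.5}
$$

Here $k_n$ and $\alpha_n$ are the selected index and the acceptance probability at iteration $n$. This rule satisfies (2.4).

## 3. Description of the example

### 3.1. Motivation

Take $d=1$ and $K=2$. When the two variances are equal, the points of an EA iteration form an arithmetic progression $x-z,\ x,\ x+z,\ x+2z$. Suppose the density has shallow periodic dents. The positions of the four points within a period are then dependent, however short the period is. A difference between the variances of the order of one period changes this dependence, and with it the rejection probability.

Dents of period $\gamma_n$ therefore let a single adaptation step change the transition by an amount proportional to their depth, which may be far larger than $\gamma_n$. Each transition still preserves the target. A bias appears because whether the variances are equal depends on where the chain has recently been.

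### 3.2. General construction

The *example sampler* has $d=1$, EA candidates, the update (2.5), $b=1$, and fixed initial values. The parameters $K\ge2$, $\alpha_*\in(0,1)$, $a\in(0,1)$ and $\kappa\in(0,1]$ are arbitrary. Put

$$
\theta^\circ=(1,\dots,1),\qquad m=\frac{\alpha_*}{4K},\qquad\mathcal X=[0,L],\qquad M_0=[5,L],
$$

where $L\ge10$ will be chosen large.

A *rough modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$, $\omega(1)=1$ and $\omega(t)/t\to\infty$ as $t\downarrow0$. Let $\mathcal D_\omega$ be the class of targets with $|\pi(x)-\pi(x')|\le\omega(|x-x'|)$ on $\mathcal X$.

The initial target $\pi_0$ equals $m$ on $[0,3]$, equals $1$ on $M_0$, and is linear in between. It belongs to every $\mathcal D_\omega$. For $0<\eta\le\eta_0:=(1-\alpha_*)/2$, let $\mathcal N_\eta$ be the set of targets that agree with $\pi_0$ on $[0,5]$ and satisfy $\|\pi-\pi_0\|_\infty\le\eta$. We call $\tilde\pi\in\mathcal N_\eta$ *admissible* if

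- it is Lipschitz on $\mathcal X$ and $\|\tilde\pi-\pi_0\|_\infty<\eta$;
- its plateau $M=\{\tilde\pi=1\}$ is a finite union of intervals, and $|M_0\setminus M|<\eta$.

Let $\mathbb T=\mathbb R/\mathbb Z$. Take continuous piecewise linear functions $\chi:\mathbb R\to[0,1]$, vanishing outside $M$, and $g:\mathbb T\to[0,1]$. We add one layer of dents to $\tilde\pi$ by setting

$$
\pi_N(x)=\tilde\pi(x)-\varepsilon_N\chi(x)g(x/\gamma_N),
\qquad
\varepsilon_N=\frac{\omega(\gamma_N)}{1+\operatorname{Lip}(g)}. \tag{3.1}
$$

Note that $\varepsilon_N\to0$ and $\varepsilon_N/\gamma_N\to\infty$.

## 4. Rates of convergence

### 4.1. Ergodicity

For any target, define

$$
\omega_\pi(t)=t+\sup_{|z|\le t}\int_{\mathbb R^d}|\pi(x+z)-\pi(x)|\,dx.
$$

Then $\omega_\pi(t)\to0$ as $t\downarrow0$, and $\omega_\pi(ct)\le(c+1)\omega_\pi(t)$ for $c>0$.

**Theorem 4.1.** *Consider the sampler of Section 2 in any dimension, with EA candidates and any adaptation satisfying (2.4).*

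*(i) For a constant $C$ not depending on $\pi$, we have $\|\mathbb P(X_n\in\cdot)-\bar\pi\|_{\rm TV}\le C\omega_\pi(\gamma_n)$.*

*(ii) Suppose that $\omega_\pi(\gamma_n)=o(n^{-1/2})$ and that $\theta_n$ converges in probability to a constant. Then $\sqrt N\{\hat f_N-\pi(f)\}$ has a centred, possibly degenerate, Gaussian limit for every bounded measurable $f$.*

*If instead $-1/(K-1)<\rho<1$, both statements hold with $t$ in place of $\omega_\pi(t)$.*

*Proof.* See Section A.2. □

In particular, the EA sampler is ergodic for every target in the sense of Section 2.1.

### 4.2. Lower bounds

The central step is to compute the effect of one layer of dents.

**Proposition 4.1.** *There are $L$ and a polynomial $f$, depending only on $K$ and $\alpha_*$, and a number $\eta>0$, with the following property. For every rough modulus $\omega$ and every admissible $\tilde\pi\in\mathcal D_\omega$, one can choose $\chi$, $g$ and nonzero constants $B,B'$ such that $\pi_N$ is admissible and belongs to $\mathcal D_\omega$ for large $N$, and the example sampler run on $\pi_N$ satisfies:*

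*(i) $\varepsilon_N^{-1}\{\mathbb Ef(X_N)-\pi_N(f)\}\to B$;*

*(ii) $\varepsilon_N^{-1}\{\hat f_N-\pi_N(f)\}\to B'$ in probability, along any subsequence on which $\sqrt N\,\omega(\gamma_N)\to\infty$.*

*Proof.* See Section A.3. □

We keep these $L$, $f$ and $\eta$ for the rest of the section.

**Theorem 4.2.** *For the example sampler and every rough modulus $\omega$, there are $c,C>0$ such that, for all large $n$,*

$$
c\,\omega(\gamma_n)\le\sup_{\pi\in\mathcal D_\omega}|\mathbb Ef(X_n)-\pi(f)|\le C\,\omega(\gamma_n).
$$

*Proof.* For $\pi\in\mathcal D_\omega$ and $t\le1$, we have $\omega_\pi(t)\le3t+L\omega(t)\le(L+3)\omega(t)$. Theorem 4.1 gives the upper bound. Proposition 4.1(i) with $\tilde\pi=\pi_0$ gives the lower bound. □

The worst target in Theorem 4.2 depends on $n$. A gliding hump argument produces a single target that violates any prescribed faster rate.

**Theorem 4.3.** *Let $\omega$ be a rough modulus and let $0<r_n=o(\omega(\gamma_n))$. There are $\pi\in\mathcal D_\omega$ and times $N_1<N_2<\cdots$ such that the example sampler satisfies $\theta_n\to\theta^\circ$ in probability and*

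$$
|\mathbb Ef(X_{N_i})-\pi(f)|>r_{N_i},\qquad i\ge1. \tag{4.1}
$$

*If $\limsup_n\sqrt n\,\omega(\gamma_n)=\infty$, they can be chosen so that also*

$$
\mathbb P\Big(|\hat f_{N_i}-\pi(f)|>r_{N_i}\vee\frac{i}{\sqrt{N_i}}\Big)>1-\frac1i,\qquad i\ge1. \tag{4.2}
$$

*Proof.* For fixed $i$ and $N_i$, these inequalities are open conditions on a continuous target, in the supremum norm on $\mathcal X$. To see this, run the sampler on a uniformly convergent sequence of continuous targets, using the same Gaussian and uniform variables. In the limiting run, almost surely, no newly generated point is an endpoint of $\mathcal X$ and no uniform variable equals a selection or acceptance threshold. By induction the first $N_i$ states and parameters converge almost surely. So the left side of (4.1) is continuous in $\pi$, and that of (4.2) is lower semicontinuous.

Start from $\pi^{(0)}=\pi_0$. At stage $i$, apply Proposition 4.1 to $\tilde\pi=\pi^{(i-1)}$ and put $\pi^{(i)}=\pi_{N_i}$. Take $N_i$ large, and along a subsequence with $\sqrt N\omega(\gamma_N)\to\infty$ if (4.2) is required. Then the inequalities for index $i$ hold at $\pi^{(i)}$, hence on a closed ball around it. We may also require that $\varepsilon_{N_i}\le2^{-i}$ and that $\pi^{(i)}$ lie in the interior of all the earlier balls.

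The uniform limit $\pi$ lies in every ball and in $\mathcal D_\omega\cap\mathcal N_\eta$. Lemma A.2 gives $\theta_n\to\theta^\circ$. □

When $r_n/\gamma_n\to\infty$, the transitions for this target violate the Lipschitz condition of Fontaine and Bédard (2022, Proposition 4.4). Otherwise the argument of Section A.2 would give a bias $O(\gamma_n)$.

### 4.3. Limit theorems

**Corollary 4.1.** *Consider the example sampler.*

*(i) For every positive sequence $r_n\to0$, there is a target, continuous on $\mathcal X$, that satisfies (4.1) and (4.2).*

*(ii) Let $\omega(t)=t^s$ with $0<s<1$. If $\kappa s>1/2$, the CLT holds for all bounded functions and all $\pi\in\mathcal D_\omega$ for which $\theta_n$ converges in probability to a constant. If $\kappa s<1/2$, there is such a $\pi$ for which $\sqrt N\{\hat f_N-\pi(f)\}$ is not tight.*

*Proof.* For (i), take a nondecreasing function from $[0,1]$ to $[0,1]$ that vanishes continuously at $0$, dominates $\sqrt t$, and is at least $1\wedge(\sqrt{r_n}+n^{-1/4})$ at $\gamma_n$. Its least concave majorant, extended by $1$, is a rough modulus to which both parts of Theorem 4.3 apply. Part (ii) follows from Theorems 4.1(ii) and 4.3. □

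For the common choice $\kappa=2/3$, the threshold is $s=3/4$. For $s<1/2$, no $\kappa\in(0,1]$ guarantees the CLT. With independent candidates and convergent adaptation, every $\kappa>1/2$ suffices on the same targets.

## 5. Discussion

The loss comes from the exact linear relation among EA candidates, which moves when their scales are adapted separately. By Theorem 4.1, any correlation in $(-1/(K-1),1)$ removes the need for smoothness. This gives a simple safeguard when the regularity of the target is unknown.

Our lower bounds use the truncation in (2.5), which keeps the variances within $O(\gamma_n)$ of a common value. They show that a theorem covering compact parameter spaces cannot improve on Theorem 4.1. They do not determine the worst case when $\theta_n$ converges to an interior point. We also leave open the critical case $\kappa s=1/2$, other weight functions, and quasi-Monte Carlo or common random number candidates. The constants in the construction are small, and we make no claim about the size of the effect in applications.

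## Appendix A: Proofs

Unnumbered constants $c,C>0$ may change from line to line.

### A.1. Results on MTM transitions

**Lemma A.1.** *For EA candidates, iterations from the same state under $(\pi,\theta)$ and $(\pi',\theta')$ can be coupled so that*

$$
\mathbb P(\text{the selected indices or new states differ})+\mathbb E|\alpha-\alpha'|
\le C\{\|\pi-\pi'\|_\infty+\omega_\pi(\|\theta-\theta'\|)\}.
$$

*The constant depends only on $\mathcal X,m,a,b,K$.*

*Proof.* Put $t=\|\theta-\theta'\|$. Describe an iteration by $(k,y,v,v^*)$ and a uniform acceptance variable. For each $k$, the law of $(y,v,v^*)$ under $\mathbb E_k$ changes by at most $Ct$ in total variation when $\theta$ is replaced by $\theta'$. The actual law is obtained by weighting with the selection probability.

The selection probability and $\alpha$ are Lipschitz functions of the $2K$ target values, which lie in $\{0\}\cup[m,1]$. Indeed, they are bounded, they are Lipschitz on each component of their domain, and distinct components are at distance at least $m$. Use a maximal coupling of $(k,y,v,v^*)$ and a common uniform variable. It then suffices to prove

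$$
\mathbb E_k|\pi(z_\theta)-\pi(z_{\theta'})|\le C\omega_\pi(t), \tag{A.1}
$$

where $z_\theta$ is any point other than $x$ and $y$, computed with $(y,v,v^*)$ held fixed.

By (2.1), these points are

$$
\begin{aligned}
y_j&=x+\rho S^{(j)}(S^{(k)})^{-1}(y-x)+S^{(j)}v_j,\\
x_j^*&=x+\{I_d-\rho S^{(j)}(S^{(k)})^{-1}\}(y-x)+S^{(j)}v_j^*.
\end{aligned}
$$

The matrices multiplying $y-x$ are bounded and triangular. Since $\rho<0$, their diagonals are bounded away from zero. Along the segment from $\theta$ to $\theta'$, parametrized by $[0,1]$, the point $z$ is therefore Gaussian with mean $x$ and covariance bounded above and below. It moves with speed at most $CtV$, where $V=|y-x|+|v|+|v^*|$. Gaussian conditioning gives $\mathbb E_k[V\mid z]\le C(1+|z-x|)$, so

$$
\mathbb E_k[(1+V)|\psi(z)|]\le C\|\psi\|_{L^1}
$$

for every integrable $\psi$.

Let $\pi^t$ be the convolution of $\pi$ with a standard mollifier of radius $t$. Then $\|\pi-\pi^t\|_{L^1}\le\omega_\pi(t)$ and $\|\nabla\pi^t\|_{L^1}\le C\omega_\pi(t)/t$. Apply the last display to $\pi-\pi^t$ at both ends of the segment, and to $\nabla\pi^t$ along it. This gives (A.1). □

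### A.2. Results on adaptive MCMC

*Proof of Theorem 4.1.* Let $\|\cdot\|$ denote the operator norm on bounded functions. Lemma A.1 gives $\|P_\theta-P_{\theta'}\|\le C\omega_\pi(\|\theta-\theta'\|)$.

If $-1/(K-1)<\rho<1$, the $2K-1$ points other than $x$ have a non-degenerate Gaussian density under $\mathbb E_k$. This density is $L^1$-Lipschitz in $\theta$, and the integrand in (2.2) is a function of the points alone. So $\|P_\theta-P_{\theta'}\|\le C\|\theta-\theta'\|$, and the argument below applies with $t$ in place of $\omega_\pi(t)$.

(i) Let $|f|\le1$ and $\pi(f)=0$. Telescoping gives

$$
\mathbb Ef(X_n)=\mathbb EP_{\theta_0}^nf(X_0)+\sum_{i=1}^{n-1}\mathbb E\big[(P_{\theta_{n-i}}^i-P_{\theta_{n-i-1}}^i)f(X_{n-i})\big].
$$

The identity $P^i-P'^i=\sum_{l<i}P^l(P-P')P'^{i-1-l}$ and (2.3) bound the $i$-th term by $Ci(1-\beta)^{i-1}\omega_\pi(A\gamma_{n-i})$. Since $\gamma_{n-i}\le(i+1)\gamma_n$ and $(1-\beta)^n\le C\gamma_n$, the total is at most $C\omega_\pi(\gamma_n)$.

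(ii) We use the martingale decomposition of Andrieu and Moulines (2006). We have $G_\theta-G_{\theta'}=G_\theta(P_\theta-P_{\theta'})G_{\theta'}$. By the Poisson equation, $N\{\hat f_N-\pi(f)\}$ thus differs from the martingale

$$
\sum_{n<N}\{G_{\theta_n}f(X_{n+1})-P_{\theta_n}G_{\theta_n}f(X_n)\}
$$

by at most $C+C\sum_{n=1}^N\omega_\pi(\gamma_n)=o(\sqrt N)$. In particular, the weak law of large numbers holds for bounded functions.

The increments are bounded. Their conditional variances are $V_{\theta_n}(X_n)$, where $V_\theta=P_\theta(G_\theta f)^2-(P_\theta G_\theta f)^2$ is continuous in $\theta$ for the supremum norm. If $\theta_n\to\theta_\infty$ in probability, their average tends in probability to $\pi(V_{\theta_\infty})$. A martingale with bounded increments and such a variance limit satisfies the CLT (Hall and Heyde, 1980, Corollary 3.1). □

### A.3. Results on the example

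#### A.3.1. Attraction to the upper bound

Call an iteration *good* if all its points lie in $M_0$, and *bad* otherwise. For $\pi\in\mathcal N_{\eta_0}$, a good iteration has $\alpha-\alpha_*\ge\eta_0$, and each selection probability is at least $1/(2K)$.

Let $x\sim\bar\pi$ and $\theta\in\Theta$. The density of $x$ is at most $4/L$. Under $\mathbb E_k$, each point equals $x$ plus an independent centred Gaussian variable of standard deviation at most $2$. A shift by $z$ sends at most $5+|z|$ of the length of $\mathcal X$ outside $M_0$. Hence

$$
\mathbb P(\text{bad})\le\sum_k\mathbb P_k(\text{bad})\le56K^2/L. \tag{A.2}
$$

Put $\mu=\eta_0/(8K)$. For $L$ large in terms of $K$ and $\alpha_*$, an iteration started from $\bar\pi$ therefore satisfies

$$
\mathbb E\xi^{(k)}\ge\frac{\eta_0}{2K}\Big(1-\frac{56K^2}L\Big)-\frac{56K^2}L\ge2\mu. \tag{A.3}
$$

For the adaptive chain, set

$$
\ell_n^{(k)}=-\log\Sigma_n^{(k)},\qquad e_n^{(k)}=-\log(1+\gamma_n\xi_n^{(k)}).
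$$

Then $\ell_n^{(k)}$ is $\ell_{n-1}^{(k)}+e_n^{(k)}$ truncated to $[0,-\log a]$, and $|e_n^{(k)}|\le C\gamma_n$. Let $R_n^{(k)}$ be $n$ minus the last time $j\le n$ at which $\ell_j^{(k)}=0$, with $R_n^{(k)}=n$ if there is no such time.

**Lemma A.2.** *Assume (A.3). If $\eta$ is small enough, then $\mathbb ER_n^{(k)}\le C$ and $\mathbb E\|\theta_n-\theta^\circ\|\le C\gamma_{n+1}$, uniformly in $n\ge0$ and $\pi\in\mathcal N_\eta$.*

*Proof.* We omit the index $k$. Given $\mathcal F_{i-r}$, use Lemma A.1 to couple the next $r$ iterations with those of the chain having fixed target $\pi_0$ and fixed parameter $\theta_{i-r}$. Since $\omega_{\pi_0}(t)\le Ct$, (2.3) and (A.3) give

$$
\mathbb E[\xi_i\mid\mathcal F_{i-r}]\ge2\mu-2(1-\beta)^{r-1}-Cr(\eta+r\gamma_{i-r}).
$$

Choose $r$, then $\eta$ and $n_0$, so that this is at least $\mu$ for $i>n_0$. Enlarging $n_0$, we also have $e_i\le-\gamma_i(\xi_i-\mu/2)$ for $i>n_0$.

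Let $n_0\le j<n$. Split the variables $\xi_i-\mathbb E[\xi_i\mid\mathcal F_{i-r}]$ into $r$ martingale difference sequences according to $i$ modulo $r$. Hölder's inequality and Hoeffding's lemma give, for $\lambda>0$,

$$
\mathbb E\exp\Big(\lambda\sum_{j<i\le n}e_i\Big)\le\exp\Big(2r\lambda^2\sum_{j<i\le n}\gamma_i^2-\frac{\lambda\mu}2\sum_{j<i\le n}\gamma_i\Big).
$$

Take $\lambda=\mu/(8r\gamma_j)$ and use $j/i\le\gamma_i/\gamma_j\le1$. The right side is at most

$$
q_{j,n}=\exp\Big(-c_1j\sum_{j<i\le n}\frac1i\Big),\qquad c_1=\frac{\mu^2}{32r}.
$$

Enlarge $n_0$ once more so that $c_1n_0\ge2$.

If $\ell_i>0$ for all $j<i\le n$, then $\sum_{j<i\le n}e_i>-\ell_j$. Markov's inequality yields

$$
\mathbb P(R_n=n-j)\le q_{j,n},\qquad\mathbb P(R_n>n-n_0)\le Cq_{n_0,n}.
$$

For $j\ge n/2$, we have $q_{j,n}\le e^{-c_1(n-j)/2}$. For $n_0\le j<n/2$,

$$
q_{j,n}\le\Big(\frac{j+1}{n+1}\Big)^{c_1j}\le\Big(\frac{j+1}{n+1}\Big)^22^{2-c_1j}.
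$$

Summation gives $\mathbb ER_n\le C$.

Finally, $\ell_n\le C\gamma_nR_n$ for $n\ge1$. If $R_n\le n/2$, this follows by summing the increments since the last zero. Otherwise it follows from $\ell_n\le-\log a$ and $n\gamma_n\ge1$. □

#### A.3.2. The limiting parameter and the test function

Let $\tilde\pi$ be admissible. Write $\tilde P_\theta$ for its transitions, and $\tilde P,\tilde G$ for its transition and Poisson operator at $\theta^\circ$. Consider the two-sided stationary chain $(\tilde X_i,\tilde\xi_i)$ with fixed $(\tilde\pi,\theta^\circ)$. Following Loynes (1962), define

$$
T_i^{(k)}=\sup_{r\ge0}\Big(-\sum_{i-r<l\le i}\tilde\xi_l^{(k)}\Big). \tag{A.4}
$$

This is finite by (A.3) and the ergodic theorem. It is stationary and satisfies $T_i^{(k)}=(T_{i-1}^{(k)}-\tilde\xi_i^{(k)})_+$. The vector $T=T_0$ will serve as the limit of $\ell_n/\gamma_n$.

Say that $T$ is *tied* if all its coordinates are equal. Put

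$$
h(x)=\mathbb P(T\text{ is not tied}\mid\tilde X_0=x),\qquad J=[6,7].
$$

**Lemma A.3.** *There are $c_0,C_0>0$, depending only on $K$ and $\alpha_*$, such that $\int_Jh\ge c_0$ and $\int_{M_0}h\le C_0$.*

*Proof.* The stationary sequence $T_i^{(k)}+\mathbf 1\{T_i^{(k)}>0\}$ has bounded increments. These have mean zero, by truncation and dominated convergence. A bad iteration increases the sequence by at most $2$. A good iteration does not increase it, and decreases it by at least $\eta_0$ if it selects $k$ while $T^{(k)}>0$. At $\theta^\circ$, the selected index is uniform given the past. Therefore

$$
\eta_0\{K^{-1}\mathbb P(T^{(k)}>0)-\mathbb P(\text{bad})\}\le2\,\mathbb P(\text{bad}).
$$

By (A.2), $\mathbb P(T\ne0)\le C/L$. The stationary density is at least $1/(2L)$ on $M_0$, which proves the upper bound.

For the lower bound, start in $[0,1/2]$, a set of stationary probability at least $m/(2L)$. Consider three successive iterations.

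1. Candidate $1$ lies in $[2.8,3]$ and is selected, all candidates are at most $3$, $x_2^*\in[5,7]$, and the move is rejected. For $K=2$, the condition on $x_2^*=2y-x$ is automatic. Here $\alpha\le2Km=\alpha_*/2$, so afterwards $T^{(1)}>0$.
2. The chain moves into $J$ through candidate $2$. This leaves $T^{(1)}$ unchanged.
3. A good iteration selects candidate $1$, which lies in $J$.

Each has conditional probability bounded below in terms of $K$ alone. The third strictly decreases $T^{(1)}$ and leaves the other coordinates unchanged. So $T$ is not tied either just before it or just after it, and the state is in $J$ at both times. Stationarity gives $\mathbb P(\tilde X_0\in J,\ T\text{ not tied})\ge c/L$. Since the stationary density is at most $4/L$, the lower bound follows. □

We now fix $L$, large enough for (A.3) and for $C_0/(L-5)\le c_0/2$. For an iteration at $\theta^\circ$, define

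$$
\mathcal L_MF(x)=\mathbb E_1[\mathbf 1\{\text{all points lie in }M\}\{F(y)-F(x)\}].
$$

**Lemma A.4.** *There is a polynomial $f$, depending only on $K$ and $\alpha_*$, such that for small $\eta$ every admissible $\tilde\pi$ satisfies $\int h\,\mathcal L_M\tilde Gf\ge c_0/4$.*

*Proof.* Let $\psi=\mathbf 1_J-1/(L-5)$ on $M_0$. It has integral zero, and $\int_{M_0}h\psi\ge c_0/2$ by Lemma A.3.

By (2.1), $\mathcal L_{M_0}$ is a bounded jump operator with a symmetric jump density. That density is positive near the diagonal in the interior of $M_0^2$. Hence $\mathcal L_{M_0}$ is self-adjoint on $L^2(M_0)$ and its kernel consists of the constants. Its range is therefore dense among functions of integral zero. Choose a bounded $F_0$ on $\mathcal X$ with $\|\mathcal L_{M_0}F_0-\psi\|_{L^1}<c_0/8$.

Let $P^0,G^0$ be the operators for $(\pi_0,\theta^\circ)$. Up to a constant, $F_0=G^0(I-P^0)F_0$. The operator $\mathcal L_{M_0}G^0$ is bounded on $L^1$, so approximating $(I-P^0)F_0$ gives a polynomial $f$ with

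$$
\|\mathcal L_{M_0}G^0f-\psi\|_{L^1}<c_0/8.
$$

Up to a constant, $\tilde Gf-G^0f=\tilde G(\tilde P-P^0)G^0f$, which is uniformly $O(\eta)$ by Lemma A.1. Each point of an iteration is a random translate of $x$, so

$$
\|(\mathcal L_M-\mathcal L_{M_0})F\|_{L^1}\le4K\|F\|_\infty|M_0\setminus M|.
$$

Thus $\|\mathcal L_M\tilde Gf-\psi\|_{L^1}\le c_0/4$ for small $\eta$. Since $0\le h\le1$, the claim follows. □

We fix $\eta$ small enough for Lemmas A.2 and A.4.

#### A.3.3. Resonance

Fix $k$. For $\tau,\tau^*\in\mathbb T$, let the *phases* $(\phi_j,\phi_j^*)_{j\le K}$ be uniformly distributed on the subset of $\mathbb T^{2K}$ where

$$
\sum_j\phi_j-K\phi_k^*=\tau,\qquad\sum_j\phi_j^*-K\phi_k=\tau^*. \tag{A.5}
$$

By Fourier coefficients, a subfamily is independent and uniform unless some nonzero integer combination of these two relations involves only its members. The combination with multipliers $(n_1,n_2)$ has coefficient $n_1$ or $n_1-Kn_2$ at each $\phi_i$, and $n_2$ or $n_2-Kn_1$ at each $\phi_j^*$. Since $K\ge2$,

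$$
\text{deleting any one }\phi_i\text{ and any one }\phi_j^*\text{ leaves independent uniform phases.} \tag{A.6}
$$

Let $\nu$ and $\nu^*$ count the $\phi_j$ and the $\phi_j^*$ that fall in the arc $[0,p]$. Put $\Psi_p(\tau,\tau^*)=\mathbb E(\nu\wedge\nu^*)$, and let $|\tau|$ denote the distance to $0$ in $\mathbb T$.

**Lemma A.5.** *For small $p$, there is a number $\Psi_p^\infty$ such that*

$$
|\Psi_p(\tau,\tau^*)-\Psi_p^\infty|\le Cp^K\big(p+\mathbf 1\{|\tau|\wedge|\tau^*|\le2Kp\}\big),
\qquad
|\Psi_p(0,0)-\Psi_p^\infty|\ge cp^K.
$$

*Here $c,C$ depend only on $K$, and for $K=2$ we assume $\tau^*=-\tau$.*

*Proof.* Suppose $K\ge3$. Expand $\nu\wedge\nu^*$ as a multilinear polynomial in the $2K$ indicators. Its monomials are indexed by nonempty sets $Q,Q^*\subset\{1,\dots,K\}$ of candidate and shadow indices. If both sets are proper, the expectation does not depend on $(\tau,\tau^*)$, by (A.6). Let $\Psi_p^\infty$ be the total contribution of these monomials.

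Suppose $Q$ is full and $Q^*$ contains some $j\ne k$. The phases $\phi_1,\dots,\phi_K,\phi_j^*$ are independent. Indeed, a relation among them omits a shadow index outside $\{j,k\}$, forcing $n_2=0$, and omits $\phi_k^*$, forcing $n_1=0$. The monomial therefore has expectation at most $p^{K+1}$. The same holds with candidates and shadow points exchanged.

Two monomials remain: $Q$ full with $Q^*=\{k\}$, and its mirror image. When $\nu^*=1$, we have $\nu\wedge\nu^*=\mathbf 1\{\nu\ge1\}$, so both have coefficient $(-1)^{K-1}$ by inclusion–exclusion. The first has expectation at most $p^K$ by (A.6), and expectation zero unless $|\tau|\le Kp$ by (A.5).

At $\tau=0$, place $\phi_k^*$ and $K-1$ candidate phases within $p/(4K)$ of $p/2$. This has probability $(p/2K)^K$ and forces the last candidate phase into $[0,p]$. The mirror monomial behaves in the same way in $\tau^*$. Both claims follow for $K\ge3$.

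Suppose $K=2$, and take $\Psi_p^\infty=\mathbb E\nu\nu^*=4p^2$. The difference $\nu\nu^*-\nu\wedge\nu^*$ lies between $0$ and $\nu\nu^*$, and vanishes unless at least three phases are in the arc. Every triple satisfies one of the relations with multipliers $(1,0)$, $(0,1)$, $(1,2)$ or $(2,1)$. These have right side $\pm\tau$, and their coefficients sum to zero, with positive part at most $3$. So three phases in the arc force $|\tau|\le3p$.

At $\tau=0$, placing $\phi_k,\phi_k^*$ within $p/8$ of $p/2$ puts all four phases in the arc. Hence $\Psi_p^\infty-\Psi_p(0,0)\ge p^2/8$. □

We next define the first-order coefficient of the bias. Let $(x,T)$ have the law of $(\tilde X_0,T_0)$. Generate an iteration from $x$ at $(\tilde\pi,\theta^\circ)$ with imposed index $k$, independently of $T$ given $x$. Write $\tilde W,\tilde W^*$ for its weight sums. For $\delta\ge1$, put

$$
\tau=-\frac\delta2\sum_jT^{(j)}u_j,\qquad\tau^*=-\frac\delta2\sum_jT^{(j)}u_j^*.
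$$

For $K=2$ we have $u^*=-u$, so $\tau^*=-\tau$. With the points held fixed, let $\Psi(\tau,\tau^*)$ be the mean over the phases (A.5) of

$$
\Big(\sum_j\chi(y_j)g(\phi_j)\Big)\wedge\Big(\sum_j\chi(x_j^*)g(\phi_j^*)\Big).
$$

For bounded $F$, define

$$
B_\delta(F)=\sum_k\mathbb E_k\Big[\mathbf 1\{\tilde W=\tilde W^*\}\frac{\tilde\pi(y)}{(\tilde W^*)^2}\{F(y)-F(x)\}\{\Psi(\tau,\tau^*)-\Psi(0,0)\}\Big]. \tag{A.7}
$$

This is a bounded linear functional of $F$. The definition also makes sense for measurable $\chi$ and $g$.

**Lemma A.6.** *Let $F=\tilde Gf$. For every sufficiently small $p$, there are continuous piecewise linear functions $0\le\chi\le\mathbf 1_M$ and $0\le g\le\mathbf 1_{[0,p]}$ for which $B_\delta(F)$ has constant sign and is bounded away from zero on $\delta\ge1$.*

*Proof.* First take $\chi=\mathbf 1_M$ and $g=\mathbf 1_{[0,p]}$. Since $\tilde\pi\le1$, a weight sum equals $K$ exactly when all its points lie in $M$. On $\{\tilde W=\tilde W^*\}$, therefore, either all points lie in $M$, or at least one candidate and one shadow point lie outside $M$. In the second case, (A.6) shows that the integrand of (A.7) vanishes. In the first case, $\Psi=\Psi_p$.

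If $T$ is tied, then $\tau=\tau^*=0$. Otherwise, given $T$, both $\sum_jT^{(j)}u_j$ and $\sum_jT^{(j)}u_j^*$ are Gaussian with positive variance. A Gaussian variable with standard deviation $\sigma$ has density at most $1+1/\sigma$ modulo one. By dominated convergence,

$$
\sup_{\delta\ge1}\mathbb P_k\big(T\text{ not tied},\ |\tau|\wedge|\tau^*|\le2Kp\big)\to0\qquad(p\to0).
$$

Lemma A.5 now gives, uniformly in $\delta\ge1$,

$$
\frac{B_\delta(F)}{\Psi_p^\infty-\Psi_p(0,0)}\longrightarrow\frac{1}{K\int\tilde\pi}\int h\,\mathcal L_MF.
$$

The limit is positive by Lemma A.4. This proves the claim for the indicator functions and every small $p$.

Fix such a $p$. Each phase is uniform and each point has a bounded density. Thus $B_\delta(F)$ is Lipschitz in $(\chi,g)$ for the $L^1$ norms, uniformly in $\delta$. Approximating the indicators from below completes the proof. □

#### A.3.4. First-order expansion

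Take $\chi,g$ from Lemma A.6, with $2pL<\eta-|M_0\setminus M|$. The dents in (3.1) cover a length of at most $2pL$, so $\pi_N$ is admissible for large $N$.

For large $N$, the function $\tilde\pi-\pi_N$ takes values in $[0,\omega(\gamma_N)]$ and has Lipschitz constant at most $\omega(\gamma_N)/\gamma_N$. By concavity it has modulus $\omega$. On $\mathcal X$ we have $\pi_N=\tilde\pi\wedge\{1-(\tilde\pi-\pi_N)\}$, so $\pi_N\in\mathcal D_\omega$.

Let $P_\theta^{[N]}$ be the transition for $\pi_N$, and let $(X_n,\theta_n)$ be the adaptive chain for that target. For bounded measurable $F$, put

$$
D_N(x,\theta)=\varepsilon_N^{-1}(P_\theta^{[N]}-\tilde P_\theta)F(x),
\qquad
Z_{N,n}(F)=D_N(X_n,\theta_n)-\pi_N\big(D_N(\cdot,\theta^\circ)\big).
$$

We have $\omega_{\tilde\pi}(t)\le Ct$ and $\omega_{\pi_N}(t)\le Ct\varepsilon_N/\gamma_N$. Lemma A.1 therefore gives

$$
|D_N|\le C\|F\|_\infty,\qquad|D_N(x,\theta)-D_N(x,\theta')|\le C\|F\|_\infty\frac{\|\theta-\theta'\|}{\gamma_N}. \tag{A.8}
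$$

**Lemma A.7.** *If $n=n(N)$ satisfies $\gamma_n/\gamma_N\to\delta\in[1,\infty)$, then*

$$
\lim_{r\to\infty}\limsup_{N\to\infty}\mathbb E\big|\mathbb E[Z_{N,n}(F)\mid\mathcal F_{n-2r}]-B_\delta(F)\big|=0.
$$

*Proof.* Let $T^{[r]}$ be defined as $T$ in (A.4), using only sums of at most $r$ terms. It is bounded and converges to $T$ almost surely. Exponentials of vectors are taken coordinatewise.

*Step 1: reduction to the stationary chain.* Define

$$
\hat\ell_n^{(k)}=\max_{0\le r'\le r}\sum_{n-r'<i\le n}e_i^{(k)}.
$$

If $R_n^{(k)}\le r$ and $n$ is large, then $\ell^{(k)}$ stays below $-\log a$ from time $n-r$ to time $n$. In that case $\ell_n^{(k)}=\hat\ell_n^{(k)}$. By Lemma A.2, replacing $\theta_n$ by $e^{-\hat\ell_n}$ in $D_N$ costs $O(1/r)$ in $L^1$.

Given $\mathcal F_{n-2r}$, couple the next $2r$ iterations with those of the chain at $(\tilde\pi,\theta^\circ)$ started from $X_{n-2r}$. By Lemma A.1, the probability of a disagreement in states or indices, and the expected discrepancy in the variables $\xi$, are at most

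$$
C_r\big(\varepsilon_N+\|\theta_{n-2r}-\theta^\circ\|+\gamma_{n-2r}\big).
$$

This tends to zero in $L^1$ by Lemma A.2. After $r$ iterations, the comparison chain is within $(1-\beta)^r$ of stationarity. Moreover, $\hat\ell_n$ uses only the last $r$ iterations, on which $e_i/\gamma_n=-\xi_i+o(1)$. Together with (A.8), this gives

$$
\limsup_N\mathbb E\Big|\mathbb E[D_N(X_n,\theta_n)\mid\mathcal F_{n-2r}]-\mathbb ED_N\big(\tilde X_0,e^{-\gamma_nT^{[r]}}\big)\Big|\le\frac Cr+C(1-\beta)^r. \tag{A.9}
$$

*Step 2: expansion in the depth of the dents.* Evaluate the last expectation in (A.9) through (2.2), in the variables $(x,T^{[r]},y,v,v^*)$. Only $y\in\mathcal X$ contributes, and its Gaussian density converges uniformly to the one at $\theta^\circ$.

With these variables fixed, each point differs from its position at $\theta^\circ$ by $\gamma_N$ times a convergent quantity. Almost surely none of the positions at $\theta^\circ$ is an endpoint of $\mathcal X$. Hence the values of $\tilde\pi$ change by $O(\gamma_N)=o(\varepsilon_N)$.

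Let $H_N$ and $H_N^*$ be the sums of $\chi(z)g(z/\gamma_N)$ over the candidates and over the shadow points. The change in $\pi(y)/(W\vee W^*)$ from $\tilde\pi$ to $\pi_N$, divided by $\varepsilon_N$, is bounded and equals

$$
-\frac{\chi(y)g(y/\gamma_N)}{\tilde W\vee\tilde W^*}
+\frac{\tilde\pi(y)}{(\tilde W\vee\tilde W^*)^2}
\Big[H_N\mathbf 1_{\tilde W>\tilde W^*}+H_N^*\mathbf 1_{\tilde W<\tilde W^*}+(H_N\wedge H_N^*)\mathbf 1_{\tilde W=\tilde W^*}\Big]+o(1). \tag{A.10}
$$

Here $\tilde W,\tilde W^*$ are evaluated at $\theta^\circ$.

*Step 3: averaging over the phases.* Delete one candidate other than $y$ and one shadow point other than $x$. At $\theta^\circ$, the remaining $2K-2$ points have a joint density. Divided by $\gamma_N$ and reduced modulo one, they converge in law to independent uniform variables that are also independent of $(x,T^{[r]},y,v,v^*)$. To verify this, test against a nontrivial character times a bounded function of those variables, condition on the $2K-2$ points, and apply the Riemann–Lebesgue lemma. The convergent shifts from Step 2 preserve this limit.

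Since $\sum_ju_j=\sum_ju_j^*=0$, the two deleted points are determined by

$$
\sum_jy_j-Kx=\sum_j(S^{(j)}-1)u_j,\qquad\sum_jx_j^*-Ky=\sum_j(S^{(j)}-1)u_j^*.
$$

After division by $\gamma_N$, the right sides converge to $\tau$ and $\tau^*$, computed with $T^{[r]}$. The limiting phases of the $2K$ points thus have the law (A.5).

Apart from its vanishing remainder, (A.10) is bounded and uniformly Lipschitz in the phases, so we may pass to the limit. Each phase is uniform. Consequently, only the term containing $H_N\wedge H_N^*$ has a limit depending on $T^{[r]}$.

The same calculation with $0$ in place of $T^{[r]}$ gives the limit of $\pi_N(D_N(\cdot,\theta^\circ))$, because $\pi_N\to\tilde\pi$ uniformly. The difference of the two limits is (A.7) with $T^{[r]}$ in place of $T$. It tends to $B_\delta(F)$ as $r\to\infty$, and (A.9) completes the proof. □

*Proof of Proposition 4.1.* We have chosen $L,f,\eta,\chi,g$ and verified the properties of $\pi_N$. Let $F=\tilde Gf$.

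(i) Put $f_j=\tilde P^jf-\tilde\pi(f)$. Then $\|f_j\|_\infty\le C(1-\beta)^j$ and $\sum_jf_j=F$. Telescoping, and invariance of $\bar\pi_N$, give

$$
\begin{aligned}
\mathbb Ef_0(X_N)&=f_N(X_0)+\sum_{j<N}\mathbb E\big[(P^{[N]}_{\theta_{N-1-j}}-\tilde P)f_j(X_{N-1-j})\big],\\
\pi_N(f_0)&=\sum_{j\ge0}\pi_N\big((P^{[N]}_{\theta^\circ}-\tilde P)f_j\big).
\end{aligned}
$$

Lemmas A.1 and A.2 give $\mathbb E\|\tilde P_{\theta_n}-\tilde P\|\le C\gamma_{n+1}$. Subtracting the two identities, we obtain

$$
\frac{\mathbb Ef(X_N)-\pi_N(f)}{\varepsilon_N}=\sum_{j<N}\mathbb EZ_{N,N-1-j}(f_j)+O(\gamma_N/\varepsilon_N).
$$

By Lemma A.7, (A.8) and dominated convergence, this tends to $\sum_jB_1(f_j)=B_1(F)$. The limit is nonzero by Lemma A.6.

(ii) The Poisson equation and invariance of $\bar\pi_N$ give

$$
f(X_n)-\pi_N(f)=(F-P^{[N]}_{\theta_n}F)(X_n)+\varepsilon_NZ_{N,n}(F)+(\tilde P_{\theta_n}-\tilde P)F(X_n).
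$$

Sum over $n<N$. The first terms give a martingale with bounded increments plus a bounded remainder. The last terms have total $L^1$ norm $O(\sum_{n=1}^N\gamma_n)=O(N\gamma_N+\sqrt N)$. When $\sqrt N\varepsilon_N\to\infty$, both contributions are $o(N\varepsilon_N)$ in $L^1$.

For fixed $r$, the variables $Z_{N,n}(F)-\mathbb E[Z_{N,n}(F)\mid\mathcal F_{n-2r}]$, $n\ge2r$, are bounded and orthogonal at lags of at least $2r$. Their average tends to zero in $L^2$. Apply Lemma A.7 with $n=\lfloor tN\rfloor$, integrate over $t\in(0,1)$ using the reverse Fatou lemma, and let $r\to\infty$. This yields

$$
\frac1N\sum_{n<N}Z_{N,n}(F)\longrightarrow B':=\int_0^1B_{t^{-\kappa}}(F)\,dt\qquad\text{in }L^1.
$$

By Lemma A.6, the integrand has constant sign and is bounded away from zero. Hence $B'\ne0$. □
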